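# The Cost of Drop Steps in Stochastic Away-Step Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb, Iyengar and Zhou proved that the Away-step Stochastic Frank-Wolfe algorithm (ASFW) converges linearly on smooth, strongly convex finite sums over polytopes, using about $\epsilon^{-4}$ stochastic gradients. We determine how far this exponent can be lowered. We consider all nondecreasing batch schedules that are fixed in advance and give linear convergence, with constants polynomial in the dimension, conditioning and gradient bound. Without Carathéodory reduction of the active set, the infimum of the exponents is $3/2$ for bounded gradients and exact line search on each batch. It is $2$ for bounded second moments, under both line search and the short step. With the reduction it is $1$. The difference is caused by drop steps that are postponed until the batches are large.

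## 1 Introduction

**Motivation.** Gradient descent with suitably growing geometric batches reaches accuracy $\epsilon$ on a smooth, strongly convex problem with $O(\log(1/\epsilon))$ iterations and $O(1/\epsilon)$ samples [1]. Goldfarb, Iyengar and Zhou [2] applied geometric batches to away-step Frank-Wolfe and obtained a sample exponent slightly above $4$. (Their Corollary 3 writes it as $4\eta$ with $\eta<1$, but the definition of $\eta$ there gives $\eta>1$.)

One factor of $2$ in this exponent comes from comparing function values instead of gradients. The other comes from their Lemma 4. Drop steps may make no progress, and that lemma allows all of them to come last, when iterations are most expensive. We ask whether this can really happen.

**Contribution.** It can, to an extent that depends on the noise. Table 1 gives our bounds on the sample exponent, which is defined below.

| Gradients | Carathéodory reduction | Step rule | Lower bound | Upper bound |
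|---|---|---|---|---|
| bounded | no | line search | **3/2** | **3/2** |
| bounded | no | short step | 1 | 3/2 |
| bounded second moment | no | either | **2** | **2** |
| either | yes | either | **1** | **1** |

*Table 1: Sample exponents of ASFW for prescribed nondecreasing schedules, with linear convergence and polynomial constants. The constants in [2] depend on uniform bounds on the components, as in the first two rows.*

The hard instances have dimension $O(\log K)$. During the first $K$ iterations, ASFW collects many active vertices of tiny weight. It must then discard them one at a time, paying for a full batch each time.

The restrictions matter. For batches of size $e^{\lambda k}$ with small $\lambda$, Theorem 1 recovers exponent $1$ on each fixed polytope, but with a factor $e^{\lambda|V|}$, where $|V|$ is the number of vertices. When no reduction is used, [2] takes $\lambda$ proportional to $|V|^{-2}$, so its iteration bound can be exponential in the dimension. Our lower bounds show that a superpolynomial loss somewhere is unavoidable in the first and third rows.

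**Related Work.** Global linear rates for deterministic away steps are proved in [3, 4, 5]. Carathéodory reduction is developed in [4, 6] to limit the size of the active set while preserving those rates. Here it improves the complexity exponent. The survey [7, §4.1.3] presents ASFW with the geometric batches of [2].

Nearly optimal sample counts are known in other settings:

- Lafond, Wai and Moulines [8] aggregate all past losses in an away-step method and obtain error $O(\log^2 t/t)$ from $t$ samples and $t$ linear optimizations.
- Conditional gradient sliding [9] uses $O(1/\epsilon)$ of each.
- The away-step analysis in [10] chooses batch sizes from a target accuracy.

The exponent $1$ is therefore expected. The main new results are the lower bounds and the upper bound $3/2$. We know of no earlier sample lower bound caused by drop steps. We borrow the counting of drop steps from [3] and the use of uniform concentration from [2]. Designed Frank-Wolfe trajectories give other negative results in [11, 12].

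**Problem description.** We consider
$$\min_{x\in P}\ F(x)=\frac1n\sum_{i=1}^n f_i(x).$$
Here $P\subset\mathbb R^p$ is a polytope with vertex set $V$, diameter $D>0$ and facial distance
$$\delta=\min_Q\operatorname{dist}\big(Q,\operatorname{conv}(V\setminus Q)\big),$$
where $Q$ ranges over the nonempty proper faces. This equals the pyramidal width [5]. On $P$, each $f_i$ is $\sigma_F$-strongly convex and has an $L_i$-Lipschitz gradient. Put $L_F=\max_iL_i$.

For $\kappa\ge2$, let $\mathcal V_\kappa$ be the class of instances, each with a starting vertex, such that
$$p,\ D,\ 1/\delta,\ L_F,\ 1/\sigma_F\le\kappa,\qquad \frac1n\sum_i\|\nabla f_i(x)\|^2\le\kappa^2\quad(x\in P).$$
Let $\mathcal B_\kappa$ be the subclass in which $\|\nabla f_i(x)\|\le\kappa$ for all $i$ and $x$. The number $n$ is unrestricted.

Write $x^*$ for the minimizer, $h_k=F(x_k)-F(x^*)$ for the error, $m_k$ for the $k$-th batch size, and $S_k=m_1+\dots+m_k$.

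**Definition** [Sample exponent]. A number $a>0$ is *attainable* on $\mathcal B$ if there are a polynomial $A=A(\kappa)$ and, for each $\kappa$, a deterministic nondecreasing schedule $(m_k)$ such that
$$\mathbb E h_{k+1}\le A\min\{e^{-k/A},\,S_k^{-1/a}\}\tag{1}$$
for all $k\ge1$ and all instances in $\mathcal B_\kappa$. The *sample exponent* is the infimum of the attainable numbers. The definition for $\mathcal V$ is the same.

## 2 The Away-step Stochastic Frank-Wolfe Algorithm

The iterate $x_k$ is stored as a convex combination of vertices. Those with positive weight form the active set $U_k$. The *candidates* are the forward directions $v-x_k$ for $v\in V$ and the away directions $x_k-v$ for $v\in U_k$. Algorithm 2 of [2] can be stated as follows.

**Algorithm 1 (ASFW).** Start at a vertex $x_1$. For $k=1,2,\dots$:

1. Draw $m_k$ independent uniform indices. Let $F^{(k)}$ and $L^{(k)}$ be the averages of the corresponding $f_i$ and $L_i$.
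2. Choose a candidate $d_k$, with vertex $v_k$, that maximizes the *sampled gap* $-\langle\nabla F^{(k)}(x_k),d\rangle$. Call the maximum $G_k$. If $G_k=0$, take a forward step of length zero.
3. Set $\gamma_{\max}=1$ for a forward step, and $\gamma_{\max}=\mu/(1-\mu)$ for an away step from a vertex of weight $\mu$.
4. Choose $\gamma_k$ by the *short step* $\min\{\gamma_{\max},G_k/(L^{(k)}\|d_k\|^2)\}$, or by *line search*, which minimizes $F^{(k)}(x_k+\gamma d_k)$ over $[0,\gamma_{\max}]$.
5. Set $x_{k+1}=x_k+\gamma_kd_k$ and update the weights.

All weights other than that of $v_k$ are multiplied by $1-\gamma_k$ in a forward step and by $1+\gamma_k$ in an away step. An away step with $\gamma_k=\gamma_{\max}$ is a *drop step*.

The optional *reduction* rewrites $x_{k+1}$ using at most $p+1$ of its active vertices. It is off unless stated otherwise. Our results hold for any tie-breaking rule that does not look at future batches.

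## 3 Convergence Proof

In this section $m_k=\lceil e^{\lambda k}\rceil$ with $0<\lambda\le\kappa^{-12}$. Fix a horizon $T$ and put $M=e^{\lambda T}$. We write $X\lesssim Y$ if $X\le(\kappa T)^CY$ for an absolute constant $C$. Note that $h_k\le\kappa^2$. Also $\log|V|\lesssim1$, because the vertices are $\delta$-separated.

The *true gap* of a candidate $d$ is $-\langle\nabla F(x_k),d\rangle$. Let $\Gamma_k$ be its maximum, attained at $\bar d_k$.

**Lemma 1.** *The following hold for both step rules.*

*(a) $\Gamma_k\ge h_k$ and $\Gamma_k^2\ge\sigma_F\delta^2h_k/2$.*

*(b) If $G_k>0$, the vertex of any candidate attaining $G_k$ has weight at most $1/2$, and $\|d_k\|\ge\delta/2$.*

*(c) If $G_k>0$ and $\gamma'=\min\{\gamma_{\max},G_k/(L_F\|d_k\|^2)\}$, then $\gamma'\le\gamma_k\le\kappa^2\gamma'$, and the step decreases $F^{(k)}$ by at least $\gamma'G_k/2$.*

*Proof.* The first inequality in (a) is convexity. The second is the facial distance inequality [5, §3, Premises 1 and 3].

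For (b), the numbers $\langle\nabla F^{(k)}(x_k),u-x_k\rangle$, $u\in U_k$, lie in $[-G_k,G_k]$ and have weighted mean zero. A vertex of weight $\mu$ attaining an endpoint therefore has $\mu G_k\le(1-\mu)G_k$. Its distance from $x_k$ is at least $(1-\mu)\delta$.

Part (c) follows from the descent lemma, since $L^{(k)}$ and the curvature of $F^{(k)}$ lie in $[\sigma_F,L_F]$. ∎

Define
$$\Delta_k=\max\big\{|\langle\nabla F^{(k)}(x)-\nabla F(x),d\rangle|:\ x\in[x_k,x_{k+1}],\ d\in\{d_k,\bar d_k\}\big\},$$
and let $w_k$ be the vertex of a maximizing $d$. Call step $k$ *accurate* if $\Delta_k\le\Gamma_k/(8\kappa^2)$. For a vertex $v$ and a uniform index $\xi$, put
$$b_v=\langle\nabla F(x^*),v-x^*\rangle\ge0,\qquad s_v^2=\operatorname{Var}\langle\nabla f_\xi(x^*),v-x^*\rangle .$$

**Lemma 2.** *Let $\rho=\kappa^{-6}/32$. An accurate step has $h_{k+1}\le h_k$, and $h_{k+1}\le(1-\rho)h_k$ unless it is a drop step. An inaccurate step has*
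$$\|x_k-x^*\|+\|x_{k+1}-x^*\|+\sqrt{h_{k+1}}+b_{w_k}\lesssim\Delta_k .$$

*Proof.* The changes in $F$ and $F^{(k)}$ during the step differ by at most $\gamma_k\Delta_k$.

In an accurate step $G_k\ge\Gamma_k/2$. If $G_k=0$, then $h_k=h_{k+1}=0$. Otherwise $F$ decreases by at least $\gamma'(G_k/2-\kappa^2\Delta_k)\ge\gamma'\Gamma_k/8$. Unless the step is a drop, $\gamma'\ge\min\{1,\Gamma_k/(2\kappa^3)\}$, and Lemma 1(a) gives the contraction.

In an inaccurate step $\Gamma_k\lesssim\Delta_k$ and $G_k\le\Gamma_k+\Delta_k$. Lemma 1 gives $h_k\lesssim\Delta_k^2$ and $\gamma_k\lesssim\Delta_k$. Hence $h_{k+1}\le h_k+\gamma_k\Delta_k\lesssim\Delta_k^2$, and strong convexity bounds both distances. The true gaps of $d_k$ and $\bar d_k$ lie in $[-\Delta_k,\Gamma_k]$, so $|\langle\nabla F(x_k),w_k-x_k\rangle|\lesssim\Delta_k$. Replacing $x_k$ by $x^*$ changes this quantity by $\lesssim\Delta_k$. ∎

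**Lemma 3.** *On $\mathcal B_\kappa$ there are events $E_k$, $k\le T$, with the following properties. Each $E_k$ is determined by batch $k$, it fails with probability at most $1/(TM)$, and on it*
$$|\langle\nabla F^{(k)}(x)-\nabla F(x),v-x'\rangle|\lesssim\frac{s_v+\|x-x^*\|+\|x'-x^*\|}{\sqrt{m_k}}+\frac1{m_k}\tag{2}$$
*for all $x,x'\in P$ and $v\in V$. On $\mathcal V_\kappa$ we have $\mathbb E\Delta_k^2\lesssim1/m_k$.*

*Proof.* The variable $\langle\nabla f_\xi(x),v-x'\rangle$ is bounded by $\kappa^2$. Its standard deviation is at most $s_v+\kappa^2\|x-x^*\|+\kappa\|x'-x^*\|$. Apply Bernstein's inequality with a union bound over $V$ and a $1/m_k$-net of $P\times P$. All logarithmic factors are $\lesssim1$. The left side of (2) has Lipschitz constant $\lesssim1$ in $(x,x')$, which extends the bound from the net.

On $\mathcal V_\kappa$, apply the same argument to $\nabla f_\xi(x)-\nabla f_\xi(x^*)$, whose norm is at most $\kappa^2$. The failure event contributes $\lesssim1/M\le2/m_k$ to the second moment. The remaining error $\nabla F^{(k)}(x^*)-\nabla F(x^*)$ has second moment at most $\kappa^2/m_k$. ∎

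**Theorem 1.** *Let $m_k=\lceil e^{\lambda k}\rceil$ with $0<\lambda\le\kappa^{-12}$. On $\mathcal V_\kappa$, with either step rule,*
$$\mathbb Eh_{T+1}\lesssim m_T^{-1/2}.$$
*If $|U_k|\le N$ always holds, then $\mathbb Eh_{T+1}\lesssim e^{\lambda N}/m_T$. In particular, the reduction gives $\mathbb Eh_{T+1}\lesssim1/m_T$.*

*Proof.* Let $g(j,k)$ count the non-drop steps among $j+1,\dots,k$, and put $\Delta_0=1$. Apply Lemma 2 from the last inaccurate step onward. Since $\rho\ge2\lambda$,
$$h_{k+1}\lesssim\max_{0\le j\le k}\Delta_j^2\,e^{-2\lambda g(j,k)}.\tag{3}$$
A drop step removes a vertex and any other step adds at most one. Thus $g(j,k)\ge(k/2-j)_+$. If the active sets have size at most $N$, then also $g(j,k)\ge(k-j-N)/2$. Bound the maximum by the sum and use $\mathbb E\Delta_j^2\lesssim e^{-\lambda j}$. ∎

Bounded gradients allow a better bound. A long run of drop steps needs a stock of vertices with very small weights. Such a vertex can be created in one step, if the sampled gap happens to be far below the noise level. It can also be created in two steps, one that adds it and one that almost removes it. We show that neither route yields more than half a vertex per iteration on average.

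**Theorem 2.** *Let $0<\eta\le1/100$ and $m_k=\lceil e^{\lambda k}\rceil$ with $0<\lambda\le\eta^2\kappa^{-12}$. On $\mathcal B_\kappa$, with either step rule,*
$$\mathbb Eh_{T+1}\le(\kappa T)^{C/\eta}\,m_T^{-2/3+10\eta}$$
*for an absolute constant $C$.*

*Proof.* Put $\chi=M^{-\eta}$. We may assume $\chi\le(\kappa T)^{-C_0}$ for a large absolute constant $C_0$, since otherwise $h_{T+1}\le\kappa^2$ proves the claim. A spare factor of $\chi$ therefore absorbs any factor hidden in $\lesssim$.

On $E_j$ we have $\Delta_j^2\lesssim1/m_j$. By (3) and Lemma 1(b),
$$\|x_k-x^*\|\lesssim e^{-\lambda k/4}\ \text{ on }\bigcap_{j<k}E_j,\qquad \gamma_k\lesssim e^{-\lambda k/4}\ \text{ on }\bigcap_{j\le k}E_j.\tag{4}$$

*Step 1: the last inaccurate step.* Suppose that all $E_k$ hold and $h_{T+1}\ge M^{-2/3}$. Let $K\le T$ be the last inaccurate step, or $0$ if there is none. Lemma 2 gives $M^{-2/3}\le\kappa^2e^{-\rho g(K,T)}$. Hence
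$$g(K,T)\le\lambda T/\rho\le\eta T,\qquad K\ge(1/2-\eta)T.$$
Lemma 2 and (2) also give
$$M^{-1/3}\lesssim\Delta_K\lesssim(s_{w_K}+\Delta_K)/\sqrt{m_K}+1/m_K .$$
Since $m_K^{-1/2}\le\chi$ and $m_K^{-1}\le\chi M^{-1/3}$, this implies $\Delta_K\lesssim s_{w_K}e^{-\lambda K/2}$. So, for a deterministic $\Lambda\lesssim1$, the vertex $v=w_K$ satisfies $b_v\le\Lambda s_ve^{-\lambda K/2}$.

Among all vertices satisfying that inequality, choose $w$ with the largest $s_w$. Put
$$s=s_w,\qquad a_i=se^{-\lambda i/2}.$$
These objects depend on the run only through $K$, and $0<s\le\kappa^2$. We have $b_w\lesssim a_K$, and $h_k\lesssim a_K^2$ for $K<k\le T+1$. By Lemma 1(b), $\gamma_k\lesssim a_K$ for $K<k\le T$. So every vertex dropped after step $K$ has weight at most $\Lambda'a_K$ when it is dropped, for a deterministic $\Lambda'\lesssim1$.

*Step 2: scores.* The following definitions apply to each fixed $K$ with $s>0$. Let
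$$I=\{i\in\mathbb Z:\ e^{-\lambda i/4}\le\chi^4s,\ \ a_K\le\chi^4a_i\}\subset\{1,\dots,K\}.$$
Call a vertex $v$, and its candidates, *quiet* if $s_v\le\chi^3s$ and *loud* otherwise. A step $i\in I$ is *small* if $G_i<\chi^2a_i$. It is *exceptional* if it is an away step from a loud vertex and leaves that vertex a weight in $(0,2\Lambda'a_K]$. Assign scores as follows.

- A small or exceptional step in $I$ scores $1$.
- Any other step in $I$ scores $1/2$ if $v_i$ is quiet, and $0$ if it is loud.
- A step outside $I$ scores $0$ if it is a drop, and $1$ otherwise.

We claim that, in the situation of Step 1, the number of drops after $K$ is at most one plus the total score.

Ignore the first removal of the starting vertex. To each other drop after $K$, assign the earlier steps that selected the same vertex, beginning with the forward step by which it last entered the active set. These sets are disjoint and contain no drops. It suffices to show that each set scores at least $1$.

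This is clear if the set has a member outside $I$. Otherwise let $i$ be its last member. Between step $i$ and the drop, the weight is multiplied by factors $1\pm\gamma_j$, and $\sum_{j>i}\gamma_j\lesssim\chi^4s$ by (4). The weight just after step $i$ is therefore at most $2\Lambda'a_K$. There are three cases.

- Step $i$ is a forward step. Then $\gamma_i\lesssim a_K$, so $G_i\lesssim a_K\le\chi^4a_i$ by Lemma 1(c), and the step is small.
- Step $i$ is an away step from a loud vertex. Then it is exceptional.
- Step $i$ is an away step from a quiet vertex. Then it and the entering step each score at least $1/2$.

*Step 3: the expected score.* Fix $K$ and $i\in I$. Condition on a history before step $i$ in which $E_1,\dots,E_{i-1}$ hold. Then $\|x_i-x^*\|\lesssim\chi^4s$ and $m_i^{-1/2}\le\chi^4s$.

We use the following normal approximation. Let $v$ be loud, and let $Y_\xi$ be a function of $\xi$, fixed by the history, that differs from $\pm\langle\nabla f_\xi(x^*),v-x^*\rangle$ by $\lesssim\chi^4s$ uniformly. Then $|Y_\xi|\lesssim1$, and its standard deviation is at least $s_v/2$. By the Berry–Esseen theorem, its batch mean is within Kolmogorov distance $\lesssim1/(s_v\sqrt{m_i})\le\chi$ of the normal law with the same mean and variance. In particular, this applies to the sampled gap of every loud candidate.

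Consider an exceptional step from a vertex $u$ of weight $\mu\le1/2$, and put $\bar\gamma=\mu/(1-\mu)$. The remaining weight is $(1-\mu)(\bar\gamma-\gamma_i)$, so $0<\bar\gamma-\gamma_i\lesssim a_K$. By (4), on $E_i$ only vertices with $\bar\gamma\lesssim\chi^4s$ can be involved. For these, define
$$Y_\xi(\gamma)=\begin{cases}\langle\nabla f_\xi(x_i),u-x_i\rangle-\gamma L_\xi\|u-x_i\|^2&\text{(short step)},\\ \langle\nabla f_\xi(x_i+\gamma(x_i-u)),u-x_i\rangle&\text{(line search)}.\end{cases}$$
In an exceptional step the batch mean of $Y_\xi(\gamma_i)$ is zero. So the batch mean of $Y_\xi(\bar\gamma)$ has absolute value $\lesssim\chi^4a_i$. The normal approximation applies to the latter, with standard deviation at least $\chi^3a_i/3$. After summing over at most $T$ active vertices, the probability that $E_i$ holds and step $i$ is exceptional is $\lesssim\chi$.

Now put $r=\chi^2a_i$. By (2), on $E_i$ the sampled and true gaps of every quiet candidate differ by at most $r$.

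If some quiet candidate has true gap at least $2r$, then on $E_i$ the step is not small. It scores at most $1/2$ unless it is exceptional.

Otherwise, on $E_i$ all quiet candidates have sampled gap below $3r$. A step with $G_i\ge3r$ then scores $0$ unless it is exceptional. The probability of $G_i\ge3r$ is at least $1/2$ up to an error $\lesssim\chi$, for one of two reasons.

- If $\Gamma_i\ge3r$, then $\bar d_i$ is loud, and its sampled gap is approximately normal with mean $\Gamma_i$.
- If $\Gamma_i<3r$, then $\|x_i-x^*\|\lesssim r$. The loud candidate $w-x_i$ has true gap of absolute value $\lesssim b_w+r\lesssim\chi^2a_i$. Its sampled gap has standard deviation at least $a_i/3$.

Let $X_i$ be the score of step $i$ times the indicator of $E_1\cap\dots\cap E_i$. We have shown that its conditional expectation is at most $1/2+1/T$. By the Azuma–Hoeffding inequality,
$$\sum_{i\in I}X_i\le|I|/2+1+\eta T\tag{5}$$
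except with probability $e^{-2\eta^2T}\le1/M$.

*Step 4: counting.* With probability at least $1-(T+1)/M$, all $E_k$ hold and (5) holds for every $K$. In the situation of Step 1, Step 2 then gives
$$T-K-\eta T\le1+(K-|I|)+\eta T+(|I|/2+1+\eta T).$$
The set $I$ consists of the integers from $16\eta T+(4/\lambda)\log(1/s)$ to $K-8\eta T$. Therefore
$$T\le\tfrac32K+\tfrac2\lambda\log(1/s)+15\eta T+3.$$
It follows that
$$h_{T+1}\lesssim s^2e^{-\lambda K}\lesssim s^{2/3}M^{-2/3+10\eta}\lesssim M^{-2/3+10\eta}.$$
This bound is trivial when $h_{T+1}<M^{-2/3}$, and the failure event contributes $\lesssim1/M$ to the expectation. ∎

**Corollary 1.** *For either step rule, the sample exponent is at most $3/2$ on $\mathcal B$ and at most $2$ on $\mathcal V$. With the reduction it is at most $1$ on both.*

*Proof.* Take $\lambda=\eta^2\kappa^{-12}$ with $\eta$ small. We have $S_T\le Tm_T$. For fixed $C,c>0$, the quantity $(\kappa T)^Ce^{-c\lambda T}$ is bounded by a polynomial in $\kappa$. Theorems 1 and 2 therefore give (1) for every larger exponent. ∎

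## 4 Lower Bounds

Both constructions use the same kind of polytope. A *block* is a copy of $\mathbb R^{q+2}$ with the $2^{q+1}$ *generators*
$$\Big(1,\ \pm\sqrt{3/2},\ \pm\tfrac1{2\sqrt q},\dots,\pm\tfrac1{2\sqrt q}\Big).$$
The first coordinate of a block is its *height*. Each generator has squared norm $11/4$. The inner product of two generators lies in $[9/4,11/4]$ if their second coordinates agree, and in $[-3/4,-1/4]$ otherwise.

Take an orthogonal sum of blocks and scalar coordinates, where each scalar coordinate has its unit vector as generator. Let $P$ be the convex hull of $0$ and all generators. Let $H(x)$ be the sum of all heights and scalar coordinates. The vertex $0$ has weight $1-H(x)$ in every representation of $x$.

The polytope is defined by at most $2p$ inequalities. They bound each block coordinate in absolute value by a multiple of the height, make the scalars nonnegative, and require $H\le1$. Their normals have norm at most $\sqrt p$, and every nonzero slack at a vertex is at least $1/\sqrt p$. The sum of the slacks that vanish on a given face is thus $2p^{3/2}$-Lipschitz, and it is at least $1/\sqrt p$ at every vertex outside that face. Hence
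$$\delta\ge1/(2p^2),\qquad D\le4.\tag{6}$$

**Lemma 4.** *Let $q\ge1$ and $R\le2^q$. There are distinct generators $u_1,\dots,u_{R+2}$ of a block and positive numbers $\alpha_1,\dots,\alpha_{R+2}$ with sum $1$ such that the vectors $r_i=\sum_{j\ge i}\alpha_ju_j$ satisfy, for $i\le R$:*

*(a) $\langle r_{i+1},u_i\rangle=0$;*

*(b) $|\langle r_i,u\rangle|<\langle r_i,u_i\rangle=\frac{11}4\alpha_i$ for every generator $u\ne u_i$.*

*Proof.* Choose distinct generators whose second coordinates alternate in sign. Set $\alpha_{R+2}=1$. For $i=R,\dots,1$, define $\alpha_{i+1}$ by (a).

Suppose inductively that each coefficient from $\alpha_{i+2}$ onward is at least twice the next. Then $\langle r_{i+2},u_i\rangle\ge(\frac94-\frac34)\alpha_{i+2}$, and so
$$\alpha_{i+1}=\frac{\langle r_{i+2},u_i\rangle}{-\langle u_{i+1},u_i\rangle}\ge2\alpha_{i+2}.$$
Finally set $\alpha_1=2\alpha_2$ and normalize.

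Now $\alpha_i>\sum_{j>i}\alpha_j$, so $r_i$ has the same coordinate signs as $u_i$. Thus $u_i$ uniquely maximizes $\langle r_i,u\rangle$, and (a) gives the value of the maximum. In the other direction, $\langle r_i,u\rangle\ge-\frac34\sum_{j\ge i}\alpha_j>-\frac32\alpha_i$. ∎

We write $y=r_1$ below.

### 4.1 Bounded Second Moments

**Theorem 3.** *For every deterministic schedule and every $K\ge2$, there is a quadratic instance in $\mathcal V_\kappa$, with $\kappa=O(\log^2K)$, on which ASFW with either step rule satisfies*
$$\mathbb P\Big\{\min_{k\le2K+1}h_k\ge\frac1{8S_K}\Big\}\ge\frac12 .$$

*Proof.* Use one block, with height $z$, and one scalar $t$, with generator $e_t$. Apply Lemma 4 with $R=K$ and $q=\lceil\log_2K\rceil$. Let $n=2S_K$ and $x_1=0$, and set
$$f_i(x)=\tfrac12\|x-\omega y\|^2\quad(i<n),\qquad f_n(x)=\tfrac12\|x-\omega y\|^2+\sqrt n\,(2z-t).$$
With $L_i=1$ the two step rules coincide. The gradients have second moment $O(1)$, so (6) gives the bound on $\kappa$. We take $\omega>0$ sufficiently small, and constants in $O(\omega)$ and $O(\omega^2)$ may depend on $K$ and the schedule.

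With probability at least $1/2$, the first $K$ batches miss $f_n$. Assume this. We claim that, for $i\le K+1$,
$$U_i=\{0,u_1,\dots,u_{i-1}\},\qquad\omega y-x_i=\omega r_i+O(\omega^2).$$
Suppose this holds at some $i\le K$. The forward and away gaps of a block generator $u$ are $\pm\omega\langle r_i,u\rangle+O(\omega^2)$, and all other gaps are $O(\omega^2)$. By Lemma 4, ASFW moves toward $u_i$ with $\gamma_i=\omega\alpha_i+O(\omega^2)$. This proves the claim.

Next consider an iteration $k\le2K$ at which $x_k=O(\omega)$, $t=0$, and some block generator is active. The batch objective is $\frac12\|x-\omega y\|^2+b(2z-t)$, where $b=0$ or $\sqrt n/m_k\le b\le\sqrt n$.

- If $b>0$, active block generators have away gap $2b+O(\omega)$, and all other gaps are at most $b+O(\omega)$. ASFW takes an away step of length $O(\omega)$.
- If $b=0$, the candidates $e_t-x_k$ and $0-x_k$ have equal gaps. By Lemma 1(b), neither attains a positive maximum. The step does not increase $\|x-\omega y\|$.

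In both cases $t$ stays zero, the iterate stays $O(\omega)$, and at most one active vertex is lost. Since $K$ block generators are active after step $K$, we have $t=0$ through $x_{2K+1}$.

These iterates have $F\ge0$. On the other hand, $F(e_t/\sqrt n)=-1/(2n)+O(\omega^2)\le-1/(4n)$. ∎

### 4.2 Bounded Gradients

We now make the noise drive a cycle of $2\ell+2$ steps that leaves $\ell$ new vertices in the active set. Fix $\ell\ge1$, $K\ge2$ and a nondecreasing schedule.

Use blocks $x^0,\dots,x^\ell$, with heights $z_0,\dots,z_\ell$, and two scalars $t,t'$. We call $x^0$ the *pump* and the other blocks the *stores*. Put $W=z_0/(16\ell)$. Let $\chi$ be a small absolute constant, and apply Lemma 4 with
$$q=\lceil6\chi^{-2}\log(16K^2)\rceil,\qquad R=\lfloor K/(2\ell+2)\rfloor.$$

The components are indexed by $\xi\in\{\pm1\}^q$, and $\bar\xi_k$ denotes the mean of batch $k$. For a noise level $\nu>0$, let $\theta_k=\nu\,\mathbb E\|\bar\xi_k\|_1/q$. Jensen's inequality, applied to leave-one-out means, shows that $\theta_k$ is nonincreasing. Hölder's inequality with the fourth moment gives $\nu/\sqrt{3m_k}\le\theta_k\le\nu$. Set
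$$\beta=\chi/\ell,\qquad\tau=\chi\theta_K,\qquad\omega=\beta\tau/q,$$
$$Z_j=(z_j+W+t-\omega)_+,\qquad Y_j=(W-z_j)_+ .$$
Let $\bar y$ equal $y$ in every store and zero elsewhere, and let $\pi x^0$ be the last $q$ coordinates of the pump. Define the $\beta$-strongly convex functions
$$\Phi_\xi(x)=\frac\beta2\|x-\omega\bar y\|^2+\frac12\sum_{j=1}^\ell(Z_j^2+3Y_j^2)-\tau t-\beta\tau t'-\frac{2\nu}{\sqrt q}\langle\xi,\pi x^0\rangle .$$

We first study a *cone process*, a form of nonnegative matching pursuit with away steps [13]. Its state is a nonnegative combination of generators, initially $0$. Let $\partial_u$ be the derivative of the batch objective along the generator $u$. The forward gap of $u$ is $-\partial_u$, and an active $u$ also has away gap $\partial_u$. If some gap is positive, the process selects a largest one and minimizes the batch objective exactly over that generator's nonnegative coefficient.

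For a pump generator $u$, let $B_k(u)=2\nu\langle\bar\xi_k,\pi u\rangle/\sqrt q$. The derivatives are
$$\begin{aligned}
\partial_u&=\beta\langle x^j-\omega y,u\rangle+Z_j-3Y_j&&(u\text{ in store }j),\\
\partial_u&=\beta\langle x^0,u\rangle+\tfrac1{16\ell}\textstyle\sum_j(Z_j+3Y_j)-B_k(u)&&(u\text{ in the pump}),\\
\partial_t&=\beta t+\textstyle\sum_jZ_j-\tau,\qquad\partial_{t'}=\beta(t'-\tau).
\end{aligned}\tag{7}$$

**Lemma 5.** *If the absolute constant $\chi$ is small enough, then with probability at least $1/2$ the cone process keeps $t'=0$ during its first $(3\ell+2)R$ steps.*

*Proof.* We work on the event that, for all $k\le2K$,
$$\big|\max_uB_k(u)-\theta_k\big|\le\chi\theta_k,\qquad|B_k(u)|\le\chi\theta_k\ \text{ for all active pump generators }u.\tag{8}$$
The maximum equals $\nu\|\bar\xi_k\|_1/q$, and the active set is independent of batch $k$. Changing one of the $m_kq$ signs changes each quantity by at most $2\nu/(m_kq)$. By McDiarmid's inequality, each of the at most $4K^2$ conditions fails with probability at most $2e^{-\chi^2q/6}$. So (8) has probability at least $1/2$.

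*The cycles.* Suppose that cycle $i\le R$ starts at iteration $k$ with $x^0=0$ and $t=t'=0$. Suppose also that each store has coefficients $\omega\alpha_1,\dots,\omega\alpha_{i-1}$ on $u_1,\dots,u_{i-1}$ and no others.

Put $\theta=\theta_k$, and write $\approx$ for equality up to $O(\chi\theta)$ with an absolute constant. While $W$ and the store heights are at most $5\theta$, the terms of (7) containing $\beta$ are $\approx0$. So are $\omega$ and $\tau$. Throughout the cycle, all noise terms $B$ are at most $(1+\chi)\theta$, and the gaps of the scalars are at most $\tau$. The cycle has four stages.

1. *The pump is filled (one step).* The best pump gap is $\approx\theta$, and all store gaps are $\approx0$. Along the selected generator the derivative is $\approx W/4-\theta$. The step ends at $W\approx4\theta$.

2. *The stores are filled ($\ell$ steps).* In store $j$ we have $\partial_u\approx4z_j-8\theta$ for $z_j\le W$. An unfilled store thus has forward gaps $\approx8\theta$. A step in it ends at $z_j\approx2\theta$, after which its gaps are $\approx0$. The quantity $(Z_j+3Y_j)/16$ is $\approx\theta$ for an unfilled store and $\approx3\theta/4$ for a filled one. So pump gaps are at most $\theta+O(\chi\theta)$, and each store is selected once. An unfilled store has $x^j-\omega y=-\omega r_i$, so Lemma 4(b) shows that the selected generator is $u_i$.

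3. *The pump is emptied (one step).* Its active generator has away gap $\approx3\theta/4$ by (8). All other gaps are at most $\theta/4+O(\chi\theta)$. At $W=0$ the derivative along this generator is still $\approx\theta/8>0$, so the generator is dropped.

4. *The stores are almost emptied ($\ell$ steps).* A filled store now has away gaps $\approx2\theta$, and all other gaps are at most $\theta+O(\chi\theta)$. In a filled store, $x^j-\omega y=cu_i-\omega r_i$ with $c\approx2\theta$. For $u\ne u_i$,
$$\partial_{u_i}-\partial_u\ge\beta\Big(\frac c{2q}-\frac72\omega\Big)>0,$$
so $u_i$ is selected. When its coefficient equals $\omega\alpha_i$, we have $z_j\le\omega$ and $Z_j=Y_j=0$. There $\partial_{u_i}=-\beta\omega\langle r_{i+1},u_i\rangle=0$. The line search therefore stops exactly at this positive coefficient, and the gaps of the store return to $\approx0$.

This is the starting state of cycle $i+1$. After $(2\ell+2)R$ steps, $\ell R$ store generators are active and $t'=0$.

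*The delay.* We claim that the largest gap $G$ exceeds $\beta\tau$ at every iteration $k\le2K$ with an active store generator. Suppose instead that $G\le\beta\tau$. Recall that $\omega\le\beta\tau$.

First we show that $W=O(\beta\tau)$. This is clear if the pump is empty. Otherwise let $u$ be an active pump generator, and let $u^*$ maximize $B_k$. By (7) and (8),
$$2G\ge\partial_u-\partial_{u^*}\ge(1-2\chi)\theta_k-O(\chi W),\qquad G\ge\partial_u\ge\frac{W-\omega}{16}-O(\chi W)-\chi\theta_k .$$
Eliminating $\theta_k$ gives the bound.

Next, in a nonempty store, average the inequality $\partial_u\le G$ over the active generators, weighted by their coefficients. Since $\langle x^j-\omega y,x^j\rangle/z_j\ge-3\omega$, we get $Z_j\le G+3W+3\omega=O(\beta\tau)$. Some store is nonempty, so $t=O(\beta\tau)$. Empty stores then have $Z_j\le W+t=O(\beta\tau)$ as well. Hence
$$G\ge-\partial_t\ge\tau-O(\ell\beta\tau)=(1-O(\chi))\tau>\beta\tau,$$
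a contradiction.

While $t'=0$, its gap equals $\beta\tau$. So $t'$ cannot be selected before all store generators have been removed, and that takes at least $\ell R$ further steps. ∎

**Theorem 4.** *For every $\ell\ge1$ there is a constant $C_\ell$ with the following property. For every deterministic nondecreasing schedule and every $K\ge2$, there is an instance in $\mathcal B_\kappa$, with $\kappa\le C_\ell\log^2K$, on which ASFW with line search satisfies*
$$\mathbb P\Big\{h_k\ge\frac1{C_\ell Km_K}\ \text{ for all }\ k\le(3\ell+2)\Big\lfloor\frac K{2\ell+2}\Big\rfloor+1\Big\}\ge\frac12 .$$

*Proof.* We transfer the cone process to $P$ by a change of variables that is projective near $0$. Let $\zeta>0$ be small, depending only on $\ell$, and let $\nu\le\zeta/2$. Choose a smooth $\varphi:[0,1]\to[0,2\zeta]$ that is the identity on $[0,\zeta]$ and constant on $[2\zeta,1]$, with $\varphi'=O(1)$ and $\varphi''=O(1/\zeta)$. Define
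$$\psi(x)=\frac{x}{1-\varphi(H(x))},\qquad f_\xi=\Phi_\xi\circ\psi,\qquad x_1=0 .$$

*Regularity.* On $P$ we have $\|x\|\le2H(x)$. Hence the derivatives of $\psi$ satisfy $\psi'=\mathrm{Id}+O_\ell(\zeta)$ and $\psi''=O_\ell(1)$, and $\psi$ is linear where $H\ge2\zeta$. Each $\nabla\Phi_\xi$ is $O_\ell(1)$-Lipschitz and has norm $O(\zeta)$ at $0$. For $\|x-x'\|\le\zeta$, write
$$\nabla f_\xi(x)-\nabla f_\xi(x')=\psi'(x)^\top\big[\nabla\Phi_\xi(\psi(x))-\nabla\Phi_\xi(\psi(x'))\big]+\big[\psi'(x)-\psi'(x')\big]^\top\nabla\Phi_\xi(\psi(x')).$$
The second term vanishes unless $\|x'\|=O(\zeta)$, so its norm is $O_\ell(\zeta)\|x-x'\|$. The inner product of the first term with $x-x'$ is at least $(\beta-O_\ell(\zeta))\|x-x'\|^2$.

Subdividing segments shows that, for small $\zeta$, each $f_\xi$ is $\beta/2$-strongly convex on $P$. Its gradient is bounded and Lipschitz with constants $O_\ell(1)$. Since $p=O(\ell\log K)$, (6) gives the bound on $\kappa$.

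*The cone process stays near $0$.* Let $\Phi=\mathbb E\Phi_\xi$. A step of length $l$ lowers the batch objective by at least $\beta l^2/2$, and the gradient of the noise term has norm at most $2\nu$. So each step raises $\Phi$ by at most $2\nu^2/\beta$. Since $\|\nabla\Phi(0)\|=O(\nu)$, strong convexity keeps the process within $O(\sqrt K\nu/\beta)$ of $0$ for $2K$ steps. Taking $\nu=c_\ell/\sqrt K$ with $c_\ell$ small keeps $H<\zeta/2$.

*ASFW follows the cone process.* Where $H(x)<\zeta$, we have $\psi(x)=x/\mu_0$, with $\mu_0=1-H(x)$ the weight of $0$. A generator $u$ of weight $\mu_u$ has cone coefficient $\mu_u/\mu_0$. A step along $\pm(u-x)$ changes this ratio and no other. Moreover,
$$\psi'(x)(u-x)=u/\mu_0 .$$
So the sampled gaps of the generators are their cone gaps divided by the common factor $\mu_0$. By Lemma 1(b), the vertex $0$ is never selected for a nonzero step.

The next cone iterate thus corresponds to a local minimizer of $F^{(k)}$ on the search segment of ASFW. By strong convexity, this is the point that line search returns. By induction, $\psi(x_k)$ is a run of the cone process for $2K$ steps.

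*The error.* If a cone iterate has $t'=0$, raising $t'$ to $\tau$ lowers $\Phi$ by $\beta\tau^2/2$. The new point has $H<\zeta$, so it lies in $\psi(P)$. Therefore
$$h_k\ge\frac{\beta\tau^2}2\ge\frac{\chi^3c_\ell^2}{6\ell Km_K},$$
and Lemma 5 completes the proof. ∎

**Remark.** Repeating every component equally often changes neither $F$ nor the law of the run. In both theorems, $n$ can therefore be made larger than the total number of samples drawn.

**Corollary 2.** *Without reduction, the sample exponent is $3/2$ on $\mathcal B$ under line search, and $2$ on $\mathcal V$ under either step rule. With the reduction it is $1$ on both classes under either rule.*

*Proof.* Corollary 1 gives the upper bounds. On $[-1,1]$, the components $\frac12(x\pm\frac12)^2$ give $\mathbb Eh_{k+1}=1/(8m_k)$ for every variant. So no $a<1$ is attainable.

Let $a^*$ be $3/2$ or $2$, according to the case. Suppose that some $a\in(1,a^*)$ is attainable, and fix $b\in(a,a^*)$. By Theorem 3, or by Theorem 4 with $\ell$ large, there are constants $K_0$ and $C$ with the following property. Whenever $K\ge K_0$ and $C\log^2K\le\kappa$, some instance in the class has $\mathbb Eh_{\lceil bK\rceil+1}\ge1/(CKS_K)$. Then (1) implies
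$$S_{\lceil bK\rceil}\le(ACKS_K)^a,\qquad S_K\ge e^{K/A}/(ACK).\tag{9}$$

We also need a starting bound. Take $F(x)=\frac12\|x\|^2$ on the standard simplex with $K_0+2$ vertices. After $K_0$ steps some coordinate is still zero, so $h_{K_0+1}$ is at least a positive constant. For large $\kappa$, (1) gives $\log S_{K_0}=O(\log\kappa)$.

Put $K_{j+1}=\lceil bK_j\rceil$ and $J=\lceil\log^2\kappa\rceil$. Since $\log K_J=O(\log^2\kappa)$, (9) applies to $K_0,\dots,K_J$ for large $\kappa$. Iterating its first inequality and applying its second gives
$$b^J/A-O(\log^2\kappa)\le\log S_{K_J}\le O(a^J\log^2\kappa).$$
This fails for large $\kappa$, because $(b/a)^J$ grows faster than any polynomial in $\kappa$. ∎

## 5 Conclusion and Future Work

For prescribed nondecreasing schedules with linear convergence and polynomial constants, postponed drop steps have a real cost. With bounded gradients and line search, the exponent of about $4$ in [2] can be lowered to any number above $3/2$, and to none below it unless the algorithm is changed. With only bounded second moments, the worst ordering allowed by Lemma 4 of [2] occurs and the threshold is $2$. Carathéodory reduction, which is optional in [2], lowers both thresholds to $1$.

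One case remains open. For the short step with bounded gradients, we only place the exponent in $[1,3/2]$, because our cycle needs exact line search to leave tiny positive weights. Corollary 2 also does not cover batch sizes that react to drop steps or depend on the target accuracy, and we have not treated the pairwise variant.
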